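\documentclass[11pt]{article}
\usepackage[a4paper,total={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\MI}{\mathsf{MI}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{The $\sqrt d$ Price of Per-Timestep Score Matching\\ and the Limits of Time Bootstrapping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion models have nearly dimension-free sample complexity bounds when one function approximator serves all noise levels. With a separate approximator at each level, the known bounds for general targets grow polynomially in the dimension $d$. We determine the minimax sample complexity of this second setting. Suppose that at each level a class of $e^H$ functions approximates the score to a small accuracy $\eta$. Then learning the target to total variation $\epsilon$ takes
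\[
\Theta\Big(\frac{H\Lambda}{\epsilon^2}\sqrt{\frac{d}{\log(1/\eta)}}\Big)
\]
samples, where $\Lambda$ is the logarithmic range of the noise schedule. The bounds match up to absolute constants for standard schedules and need no smoothness. Thus sharing across timesteps is necessary for dimension-free learning, and is worth a factor of about $\sqrt d$. The separation persists for ReLU networks: with $P$ weights per level, every algorithm needs $Pd^{1/2-o(1)}/\epsilon^2$ samples. Finally, denoising score matching, run independently at $\tilde O(\sqrt d)$ levels and interpolated in time, attains the optimal rate up to logarithms. This improves the known dependence $d^2/\epsilon^5$ to $\sqrt d/\epsilon^2$, and shows that bootstrapping across timesteps can gain only logarithmic factors in the worst case.
\end{abstract}

\section{Introduction}

A diffusion model \cite{HJA20} is trained by solving a regression problem at each of many noise levels. Its sample complexity has been studied in two settings. In the first, each level has its own function class \cite{BMR20,GPPX24}. This also describes systems that assign different networks to different noise ranges \cite{Bal22}. The general bounds in this setting are polynomial in $d$, on top of the complexity of the class. In the second setting, one class of time-dependent functions serves all levels. Here Kumar, Nagaraj and Sarkar \cite{KNS25} proved a nearly dimension-free bound for smooth scores, and attributed it to generalization across timesteps. They also proposed Bootstrapped Score Matching (BSM), which keeps one class per level and passes information between levels through the regression targets. They left its analysis open.

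This raises a basic question. \emph{Is a shared approximator necessary for dimension-free learning, or can a better algorithm obtain the same benefit from separate ones?}

There are two natural guesses. The score at one level determines the scores at all others, so the whole problem might cost no more than one level. On the other hand, $N$ classes of size $e^H$ have total description length $NH$, and standard analyses use $N\gtrsim d$ levels. We show that both guesses are wrong. However finely time is discretized, the problem costs as much as $\tilde\Theta(\sqrt d)$ unrelated levels.

\subsection{Our Contributions}

\textbf{(1)} We find the \textbf{minimax sample complexity} of learning with per-timestep classes, up to absolute constants (Theorem~\ref{thm:minimax}). The lower bound applies to every algorithm and every sampler.

\textbf{(2)} We prove the lower bound, with exponent arbitrarily close to $1/2$, for \textbf{ReLU networks of polynomial size} (Theorem~\ref{thm:relu}). For this we construct distributions that lose one bit of information in a window of noise levels of width $d^{-1/2+o(1)}$, and whose scores are efficiently computable at every level.

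\textbf{(3)} We show that \textbf{independent score matching with interpolation in time} is optimal up to logarithms (Theorem~\ref{thm:dsm}).

\textbf{(4)} We deduce that \textbf{time bootstrapping over separate classes cannot be dimension-free} for general targets (Corollary~\ref{cor:bsm}).

\subsection{Related work}

\paragraph{Sample complexity of score matching:} The closest works are \cite{BMR20,GPPX24,KNS25}, and we compare with them in Section~\ref{sec:main}. Nonparametric analyses such as \cite{OAS23,YMP25} fix a smoothness class of targets, so they do not separate the cost of the dimension from that of the function class. The time-integrated objective is known to be a likelihood bound \cite{SDME21}, and its minimizer is asymptotically efficient in regular parametric models \cite{CKMM25}. Our Lemma~\ref{lem:fisher} is related to the comparisons of score error with density error in empirical Bayes \cite{SG20,CW26}.

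\paragraph{Noise levels and phase transitions:} Song and Ermon \cite{SE20} spaced noise levels by ratios $1+\Theta(d^{-1/2})$ so that neighbouring Gaussian shells overlap. Xun and Price \cite{XP26} proved that sampling needs $\tilde\Omega(\sqrt d)$ score queries, using targets whose scores are informative only in a narrow range of levels. The same scale appears here, but we count training samples, and our learner may evaluate its hypotheses without limit. Polynomial approximation in time was used for fast sampling in \cite{GCS26}. Abrupt loss of features under noising is studied in \cite{LC24,SFW25}, and \cite{Mei24} represents belief propagation denoisers by networks. Our hard instances use wiretap coding \cite{Wyn75,Hay06}, composed recursively in the spirit of Valiant's formula for majority \cite{Val84}.

\medskip
Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:main} states the theorems. Section~\ref{sec:tech} presents the lemmas behind them, and Section~\ref{sec:bsm} treats bootstrapping. All proofs are in the Appendix.

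\section{Problem setup and preliminaries}\label{sec:setup}

\textbf{Notation:} $\norm{\cdot}$ is the Euclidean norm and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide logarithmic factors.

\textbf{Noising process:} The target $\pi$ is any distribution on $[-1,1]^d$. Let $x_0\sim\pi$ and $x_t=x_0+W_t$ for a standard Brownian motion $W$. At a fixed level we write $x_t=x_0+\sqrt t\,z$ with $z\sim\cN(0,\id)$. The Ornstein--Uhlenbeck process of \cite{KNS25} is $e^{-\tau}x_t$ with $t=e^{2\tau}-1$. Let $p_t$ be the density of $x_t$. By Tweedie's formula, the score is
\[
s_t(y):=\nabla\log p_t(y)=\frac{D_t(y)-y}{t},\qquad D_t(y):=\E[x_0\mid x_t=y].
\]
Throughout, fix $\epsilon\in(0,1/32]$ and an early stopping level $t_0\in(0,1/4]$, and put
\[
T:=144\,d/\epsilon^2,\qquad \Lambda:=\log(T/t_0).
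\]
Given $m$ i.i.d.\ samples $x^{(1)},\dots,x^{(m)}$ from $\pi$, the goal is to output a distribution $\hat p$ with $\E\,\TV(\hat p,p_{t_0})\le\epsilon$.

\textbf{Score matching:} A hypothesis at level $t$ is a measurable function $f_t(y)=(\phi_t(y)-y)/t$ whose denoiser $\phi_t$ takes values in $[-1,1]^d$. This loses nothing, since projecting a denoiser onto the cube cannot increase its error. The denoising score matching (DSM) loss is
\begin{equation}\label{eq:dsm}
\hat{\mathcal L}_t(f_t):=\frac1m\sum_{i=1}^m\E_z\big\|f_t(x^{(i)}+\sqrt t z)+z/\sqrt t\big\|^2 .
\end{equation}
The expectation over $z$ corresponds to drawing fresh noise at each training step, and uses no extra data. For a time-dependent hypothesis $f$, let $p^f$ be the law at time $T-t_0$ of the denoising process
\[
d\bar x_r=f_{T-r}(\bar x_r)\,dr+d\bar W_r,\qquad \bar x_0\sim\cN(0,T\id).
\]

\section{Main results}\label{sec:main}

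The learner is given classes $(\cH_t)_{t\in[t_0,T]}$ with $\log|\cH_t|\le H$, where $H\ge1$ is an integer. Our only assumption is that each class can approximate its own score, as in \cite{GPPX24}.

\begin{assumption}[Per-timestep approximation]\label{ass}
For every $t\in[t_0,T]$ there is $f\in\cH_t$ with $t\,\E\norm{f(x_t)-s_t(x_t)}^2\le\eta^2$.
\end{assumption}

Let $m^\star$ be the least $m$ such that, for every choice of the classes, some learner achieves $\E\,\TV(\hat p,p_{t_0})\le\epsilon$ for all $\pi$ satisfying Assumption~\ref{ass}. The learner may be randomized, may use all the classes together, and may output any distribution.

\begin{theorem}[Minimax Sample Complexity]\label{thm:minimax}
There are absolute constants $c,C>0$ such that, if $H\le e^{cd}$ and $e^{-cd}\le\eta\le c\,\epsilon^4/(d\Lambda^2)$, then
\[
c\,\frac{H\log(1/t_0)}{\epsilon^2}\sqrt{\frac{d}{\log(1/\eta)}}
\;\le\; m^\star\;\le\;
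C\,\frac{H\Lambda}{\epsilon^2}\sqrt{\frac{d}{\log(1/\eta)}} .
\]
\end{theorem}

The two sides agree up to a constant for the usual choice of $t_0$, polynomially small in $\epsilon/d$. Since $m^\star$ is nondecreasing in $\eta$, the lower bound also carries over to coarser approximation.

\begin{remark}
If $\eta=0$, then $\cH_{t_0}$ contains the exact score. There are then at most $e^H$ candidates for $p_{t_0}$, and $O(H/\epsilon^2)$ samples suffice. Theorem~\ref{thm:minimax} shows how fragile this argument is. A factor of $d^{1/2-o(1)}$ remains for every accuracy $\eta=\exp(-d^{o(1)})$.
\end{remark}

For comparison we record the rate for a shared class. It is the finite-sample form of the likelihood interpretation in \cite{SDME21,CKMM25}. We include a proof because the bound of \cite{KNS25} depends on a Lipschitz constant, which we do not control on our hard instances.

\begin{proposition}[Shared Class]\label{prop:shared}
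Let $\cH$ be a class of time-dependent hypotheses with $\log|\cH|\le H$. Suppose one of them satisfies the inequality of Assumption~\ref{ass} at all $t$. If $\hat f$ minimizes $\int_{t_0}^T\hat{\mathcal L}_t(f_t)\,dt$ over $\cH$, then
\[
\E\,\TV(p^{\hat f},p_{t_0})\le C\sqrt{H/m+\Lambda\eta^2}+\epsilon/24 .
\]
\end{proposition}

The lower bound of Theorem~\ref{thm:minimax} uses random codes, whose scores need not have small circuits. One might hope that the dimension disappears for neural networks. It does not. Let $\mathsf{NN}(P,b)$ be the class of hypotheses whose denoiser is a ReLU network with at most $P$ nonzero weights, depth at most $b$, and $b$ bits per weight. For $P\ge d$ its log-cardinality is $O(P(b+\log P))$.

\begin{theorem}[Lower Bound for Neural Networks]\label{thm:relu}
Fix $\kappa\in(0,1/2)$ and $A\ge2$. There is $A'$ such that the following holds for all sufficiently large $d$. Let $d^2\le P\le d^A$, let $\epsilon,\eta,t_0\ge d^{-A}$, and let $\cH_t=\mathsf{NN}(P,\log^{A'}d)$ for every $t$. Any learner that achieves $\E\,\TV(\hat p,p_{t_0})\le\epsilon$ for all $\pi$ satisfying Assumption~\ref{ass} needs
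\[
m\ge P\,d^{1/2-\kappa}/\epsilon^2 .
\]
\end{theorem}

If instead one time-conditioned network of this size approximates all the scores, then $\tilde O(P/\epsilon^2)$ samples suffice by Proposition~\ref{prop:shared}.

The upper bound of Theorem~\ref{thm:minimax} uses a minimum distance estimator. The following procedure is nearly as good and needs only ordinary score matching. Put
\[
q:=\lceil\log(emd/t_0)\rceil,\qquad R:=C_1(\sqrt{dq}+q),\qquad K:=\lceil2R\Lambda\rceil,
\]
where $C_1$ is a large absolute constant.
\begin{enumerate}
\item Split $[t_0,T]$ into $K$ blocks of equal length in $\log t$. In each block, take the $q$ Chebyshev nodes in the variable $1/t$.
\item At each node $t$, separately, let $\hat f_t$ minimize \eqref{eq:dsm} over $\cH_t$.
\item In each block, interpolate the $q$ learned denoisers by a polynomial of degree $q-1$ in $1/t$, and project onto the cube. This defines $\hat f_t$ for all $t$.
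\end{enumerate}

\begin{theorem}[Independent Score Matching]\label{thm:dsm}
Under Assumption~\ref{ass}, this procedure satisfies
\[
\E\,\TV(p^{\hat f},p_{t_0})\le C\sqrt{\frac{\Lambda q(\sqrt{dq}+q)H}{m}+q\Lambda\eta^2}+\frac{\epsilon}{24}.
\]
In particular, $m=\tilde O(\sqrt d\,H/\epsilon^2)$ samples suffice when $\eta\le c\epsilon/\sqrt{q\Lambda}$.
\end{theorem}

The same rate holds for the DDPM sampler on a fine enough grid (Remark~\ref{rem:ddpm}).

\textbf{Comparison with prior work:} The bound of \cite{BMR20} is polynomial in $d$ and $1/t_0$. For networks with $P$ parameters and depth $D$, \cite{GPPX24} prove that $\tilde O(d^2PD/\epsilon^5)$ samples suffice. Their factor $PD$ plays the role of $H$, and their bound at a single level is linear in $d$. They use one noise draw per sample and level, and allow unbounded targets. We average over the noise and interpolate in time, and obtain $\sqrt d/\epsilon^2$ in place of $d^2/\epsilon^5$. To our knowledge, no earlier lower bound showed that any power of $d$ must multiply $H$.

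The bound of \cite{KNS25} is for a shared class under Lipschitz, time regularity and hypercontractivity assumptions. Our results separate the roles of sharing and smoothness. Sharing removes the dimension without smoothness, by Proposition~\ref{prop:shared}. Smoothness removes it from the error at each level without sharing, by Remark~\ref{rem:lip}. With neither, the factor $\sqrt d$ is unavoidable.

\section{Technical results}\label{sec:tech}

Lemma~\ref{lem:window} gives the upper bound of Theorem~\ref{thm:minimax}. Lemmas~\ref{lem:pairs} and \ref{lem:reduction} give both lower bounds. Lemmas~\ref{lem:fisher}--\ref{lem:sampling} give Theorem~\ref{thm:dsm} and Proposition~\ref{prop:shared}.

We first show that if two targets have nearly the same score at one level, then a little more noise barely makes them harder to tell apart. For targets $\pi^\pm$, define
\[
F(t):=\frac12\int\frac{(p_t^+-p_t^-)^2}{p_t^++p_t^-}.
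\]

\begin{lemma}[One level controls a window]\label{lem:window}
Suppose one function $f$ satisfies $t\,\E_{p_t^\pm}\norm{f-s_t^\pm}^2\le\eta^2$ for both signs. Then for $0<\omega\le1/4$,
\[
F(t)-F(te^\omega)\le8\,\omega\sqrt d\;e^{d\omega^2/2}\,\eta .
\]
\end{lemma}

So the hypotheses at levels spaced $\omega=\sqrt{\log(1/\eta)/d}$ apart already determine the target approximately. For the lower bound, we show that information can really be lost within a window this narrow.

\begin{definition}[Threshold pair]
Distributions $\mu_+,\mu_-$ on $\{\pm1\}^k$ form a threshold pair of width $\omega$ and error $\zeta$ if there are levels $1/2\le a<b\le1$ with $\log(b/a)\le\omega$ such that
\[
\TV\big(\mu_+*\cN(0,t\id),\,\mu_-*\cN(0,t\id)\big)
\]
is at least $1-\zeta$ at $t=a$ and at most $\zeta$ at $t=b$.
\end{definition}

Pairs can be composed. To sample $(\nu\circ\mu)_\pm$, draw $w\sim\nu_\pm$ and replace each $w_i$ by an independent sample from $\mu_{w_i}$. Call a pair on $\{\pm1\}^k$ a \emph{$k$-gadget} if each member is uniform on a list of at most $2^k$ words, with repetitions allowed.

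\begin{lemma}[Sharp thresholds]\label{lem:pairs}
\begin{enumerate}
\item For $1\le\ell\le ck$, there is a threshold pair in dimension $k$ of width $C\sqrt{\ell/k}$ and error $e^{-\ell}$.
\item Fix $\kappa\in(0,1/2)$ and $A\ge1$. For large $d$, there is a threshold pair in dimension at most $d/2$ of width $d^{-1/2+\kappa/2}$ and error $d^{-A}$. It is a composition of $k$-gadgets with $2\le k\le k_0(\kappa)$.
\end{enumerate}
\end{lemma}

The second pair is a graphical model on a tree of bounded degree, so belief propagation computes its score exactly. We never need to locate its threshold. At each layer, a pigeonhole argument finds a short interval on which enough information is lost, and the next gadget is tuned to that interval.

Rescaling a threshold pair moves its window. Our hard target is a mixture of rescaled copies with disjoint windows, in which the two members of each copy have unknown weights. Below its window, a copy is decoded almost perfectly, so the weights barely affect the denoiser. Above its window, the two members look alike, so again the weights barely matter. Each class $\cH_t$ therefore has to describe the weights of only one window, while the learner has to estimate all of them.

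\begin{lemma}[Thresholds give lower bounds]\label{lem:reduction}
Take a threshold pair in dimension $k<d$ of width $\omega\le1$ and error $\zeta<\epsilon/2$, and let
\[
n:=\Big\lceil\frac{\log(a/t_0)}{2\omega}\Big\rceil\ge\frac{\log(1/t_0)}{4\omega}.
\]
Suppose there are $nH$ points of $[-1,1]^{d-k}$, called tags, that can be decoded under noise $\cN(0,\id)$ with maximal error probability at most $\zeta$. Then there are classes with $|\cH_t|\le2^H$, and a family of targets satisfying Assumption~\ref{ass} with $\eta^2=Cn^2d\sqrt\zeta/\omega$, with the following property. Every learner with $m\le nH/(1536\epsilon^2)$ has expected error greater than $\epsilon$ on some target in the family.
\end{lemma}

We turn to score matching. Call $\nu$ a \emph{tilt} of $\pi$ if $\log(d\nu/d\pi)$ is bounded. Write $s^\nu_t$ for its score, and put $\FI_t(\nu):=\E_\nu\norm{s_t^\nu(x_t)-s_t(x_t)}^2$. The statistical error of DSM is governed by how far a tilt of small entropy can move the score.

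\begin{lemma}[Sensitivity of one level]\label{lem:fisher}
Let $\ell=\log(em)$ and $\rho_0=36\max\{\ell,\sqrt{d\ell}\}$. For every $t>0$ and every tilt $\nu$,
\[
t\,\FI_t(\nu)\le\rho_0\big(\KL(\nu\|\pi)+1/m\big).
\]
\end{lemma}

\begin{lemma}[Sensitivity controls empirical risk minimization]\label{lem:erm}
Let $w$ be a finite measure on $[t_0,T]$ such that $\int\FI_t(\nu)\,dw\le\rho(\KL(\nu\|\pi)+1/m)$ for all tilts $\nu$. Let $\hat f$ minimize $\int\hat{\mathcal L}_t(f_t)\,dw$ over a class of size at most $e^H$, and put
\[
Q_f(x):=\int\E_z\norm{(f_t-s_t)(x+\sqrt tz)}^2\,dw .
\]
Then for every $\beta>0$, with $x_0\sim\pi$ independent of the training data,
\[
\E\min\{1,\beta Q_{\hat f}(x_0)\}\le4\beta\min_f\E Q_f(x_0)+(16\beta\rho+2)H/m .
\]
\end{lemma}

The truncation is needed because a hypothesis may behave badly on a fraction $H/m$ of the target that was never sampled. If we trained at $N$ levels, these fractions could add up to $NH/m$. Interpolation lets us train at only $\tilde O(\sqrt d)$ levels.

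\begin{lemma}[Interpolation in time]\label{lem:interp}
In the procedure of Theorem~\ref{thm:dsm}, let $Q_t(x):=t\,\E_z\norm{(\hat f_t-s_t)(x+\sqrt tz)}^2$. If $t$ lies in a block with nodes $t_1,\dots,t_q$, then
\[
Q_t(x)\le16\sum_{k=1}^qQ_{t_k}(x)+r_t(x),
\]
where $r_t\ge0$ does not depend on the training data and $\E r_t(x_0)\le C/m$.
\end{lemma}

The last step is Girsanov's theorem \cite{CCL23}, localized as in \cite{GPPX24}.

\begin{lemma}[Sampling]\label{lem:sampling}
For a time-dependent hypothesis $f$, let $\mathcal E_f(x):=\int_{t_0}^T\E_z\norm{(f_t-s_t)(x+\sqrt tz)}^2dt$. Then
\[
\TV(p^f,p_{t_0})\le2\sqrt{\E\min\{1,\mathcal E_f(x_0)\}}+\epsilon/24 .
\]
\end{lemma}

\section{Consequences for bootstrapped score matching}\label{sec:bsm}

The BSM algorithm of \cite{KNS25} takes the data and one class per timestep. It fits the levels in increasing order of noise, and uses each fitted score to reduce the variance of the next regression target. Followed by any sampler, it is a learner in the sense of Section~\ref{sec:main}. The following is therefore immediate from Theorems~\ref{thm:minimax}--\ref{thm:dsm}.

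\begin{corollary}[Limits of Bootstrapping]\label{cor:bsm}
In the setting of Theorem~\ref{thm:relu}, BSM needs $Pd^{1/2-\kappa}/\epsilon^2$ samples, whatever its time grid, bootstrap weights, number of noise draws and sampler. In the setting of Theorem~\ref{thm:minimax}, its worst-case sample complexity improves on that of independent DSM with interpolation by at most a factor polylogarithmic in $dH/(\epsilon\eta t_0)$.
\end{corollary}

The hard instance also shows what a shared class provides. For each target in it, there is a shared class of size at most $2^H$ that contains an accurate hypothesis and whose time slices are exactly the classes $\cH_t$ (Remark~\ref{rem:slices}). Given that class, $O(H/\epsilon^2)$ samples suffice. The gain comes entirely from knowing which hypotheses at different levels belong together. The consistency of the scores across time does not reveal this, because every choice of one hypothesis per window is accurate for some target.

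\section{Conclusion}

With a separate function class at each noise level, the sample complexity of a diffusion model is $\tilde\Theta(\sqrt d\,H/\epsilon^2)$. A shared class removes the factor $\sqrt d$, and no training algorithm can substitute for it. These are worst-case statistical statements. They do not address optimization, and they leave room for bootstrapping to help on particular targets or with a shared network. It remains open to remove the factor $d^{\kappa}$ in Theorem~\ref{thm:relu}, and to find the exact price of separate classes as a function of both $d$ and the Lipschitz constant of the score.

\begin{thebibliography}{CKMM25}\small
\bibitem[Bal22]{Bal22} Y. Balaji et al. eDiff-I: Text-to-image diffusion models with an ensemble of expert denoisers. arXiv:2211.01324, 2022.
\bibitem[BMR20]{BMR20} A. Block, Y. Mroueh, A. Rakhlin. Generative modeling with denoising auto-encoders and Langevin sampling. arXiv:2002.00107, 2020.
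\bibitem[CCL23]{CCL23} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.
\bibitem[CKMM25]{CKMM25} S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.
\bibitem[CW26]{CW26} J. Chen, Y. Wu. Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.
\bibitem[DL01]{DL01} L. Devroye, G. Lugosi. \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem[GCS26]{GCS26} K. Gatmiry, S. Chen, A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.
\bibitem[GPPX24]{GPPX24} S. Gupta, A. Parulekar, E. Price, Z. Xun. Improved sample complexity bounds for diffusion model training. NeurIPS, 2024. Revised version, arXiv:2311.13745.
\bibitem[Hay06]{Hay06} M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Trans. Inf. Theory}, 2006.
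\bibitem[HJA20]{HJA20} J. Ho, A. Jain, P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem[KNS25]{KNS25} S. Kumar, D. Nagaraj, P. Sarkar. Dimension-free score matching and time bootstrapping for diffusion models. arXiv:2502.10354, 2025.
\bibitem[LC24]{LC24} M. Li, S. Chen. Critical windows: non-asymptotic theory for feature emergence in diffusion models. ICML, 2024.
\bibitem[Mei24]{Mei24} S. Mei. U-Nets as belief propagation: efficient classification, denoising, and diffusion in generative hierarchical models. Preprint, 2024.
\bibitem[OAS23]{OAS23} K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
\bibitem[SDME21]{SDME21} Y. Song, C. Durkan, I. Murray, S. Ermon. Maximum likelihood training of score-based diffusion models. NeurIPS, 2021.
\bibitem[SE20]{SE20} Y. Song, S. Ermon. Improved techniques for training score-based generative models. NeurIPS, 2020.
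\bibitem[SFW25]{SFW25} A. Sclocchi, A. Favero, M. Wyart. A phase transition in diffusion models reveals the hierarchical nature of data. \emph{PNAS}, 2025.
\bibitem[SG20]{SG20} S. Saha, A. Guntuboyina. On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. \emph{Ann. Statist.}, 2020.
\bibitem[Val84]{Val84} L. Valiant. Short monotone formulae for the majority function. \emph{J. Algorithms}, 1984.
\bibitem[Ver10]{Ver10} S. Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Trans. Inf. Theory}, 2010.
\bibitem[Wyn75]{Wyn75} A. Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 1975.
\bibitem[XP26]{XP26} Z. Xun, E. Price. Query lower bounds for diffusion sampling. Preprint, 2026.
\bibitem[Yar17]{Yar17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 2017.
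\bibitem[YMP25]{YMP25} K. Yakovlev, A. Markovich, N. Puchkin. Implicit score matching meets denoising score matching. arXiv:2512.24378.
\bibitem[Zha06]{Zha06} T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inf. Theory}, 2006.
\end{thebibliography}

\appendix
\bigskip\noindent The Appendix has four parts.
\begin{enumerate}
\item Section~\ref{app:upper} proves the upper bound of Theorem~\ref{thm:minimax}.
\item Section~\ref{app:pairs} constructs the threshold pairs.
\item Section~\ref{app:lower} proves the lower bound of Theorem~\ref{thm:minimax}, and Theorem~\ref{thm:relu}.
\item Section~\ref{app:erm} proves Theorem~\ref{thm:dsm} and Proposition~\ref{prop:shared}.
\end{enumerate}

\section{The Minimax Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $B$ be a uniform sign and draw $x_0\sim\pi^B$. Put
\[
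u(y):=\E[B\mid x_t=y]=\frac{p_t^+(y)-p_t^-(y)}{p_t^+(y)+p_t^-(y)},
\]
so that $F(t)=\E u(x_t)^2$. We have $\nabla u=2p_t^+p_t^-(p_t^++p_t^-)^{-2}(s_t^+-s_t^-)$. By the triangle inequality through $f$,
\begin{equation}\label{eq:gradu}
\E\norm{\nabla u(x_t)}^2\le\frac12\int\min\{p_t^+,p_t^-\}\norm{s_t^+-s_t^-}^2\le\frac{2\eta^2}{t}.
\end{equation}
For any level $t'$, $F(t')=\max_v\E[2Bv(x_{t'})-v(x_{t'})^2]$. Take $t'=te^\omega$ and $v=u$. The map $v\mapsto2Bv-v^2$ is $4$-Lipschitz on $[-1,1]$, so
\begin{align*}
F(t)-F(t')&\le4\,\E\big|u(x_0+\sqrt{t'}z)-u(x_0+\sqrt tz)\big|\\
&\le4\sqrt t\int_1^{e^{\omega/2}}\E\big[\norm{\nabla u(x_0+r\sqrt tz)}\,\norm z\big]\,dr .
\end{align*}
Let $L_r$ be the density of $\cN(0,r^2\id)$ with respect to $\cN(0,\id)$. The integrand equals $\E[\norm{\nabla u(x_0+\sqrt tz)}\,\norm zL_r(z)]/r$. For $1\le r^2\le e^\omega\le e^{1/4}$, a Gaussian integral gives
\[
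\E\big[\norm z^2L_r(z)^2\big]=\frac{dr^2}{2-r^2}\big(1-(r^2-1)^2\big)^{-d/2}\le2d\,e^{d\omega^2}.
\]
By Cauchy--Schwarz and \eqref{eq:gradu}, the integrand is at most $2\eta\sqrt{d/t}\,e^{d\omega^2/2}$. Finally, $e^{\omega/2}-1\le\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, upper bound]
Let $n=\lceil\Lambda\sqrt{d/\log(1/\eta)}\rceil$ and $\omega=\Lambda/n$. Then $\omega\le1/4$ and $e^{d\omega^2/2}\le\eta^{-1/2}$. Label each target satisfying Assumption~\ref{ass} by a tuple of accurate hypotheses at the levels $t_0e^{j\omega}$, $0\le j<n$. There are at most $e^{nH}$ labels.

Suppose $\pi^+$ and $\pi^-$ have the same label. By convexity of $\KL$,
\[
F(T)\le\int\Big(\sqrt{p_T^+}-\sqrt{p_T^-}\Big)^2\le\KL(p_T^+\|p_T^-)\le2d/T .
\]
Cauchy--Schwarz and Lemma~\ref{lem:window}, summed over $j$, give
\[
\TV(p_{t_0}^+,p_{t_0}^-)^2\le F(t_0)\le2d/T+8\Lambda\sqrt{d\eta}\le(\epsilon/6)^2
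\]
when $c$ is small. Choosing one target for each label that occurs thus gives an $\epsilon/6$-cover of the possible laws $p_{t_0}$, of size $M\le e^{nH}$.

Add noise to the data to obtain $m$ samples from $p_{t_0}$. Over $M$ candidates, the minimum distance estimator has expected total variation error at most three times that of the best candidate, plus $C\sqrt{\log(2M)/m}$ \cite[Chapter 6]{DL01}. So $m=\lceil CnH/\epsilon^2\rceil$ suffices.
\end{proof}

\section{Construction of Threshold Pairs}\label{app:pairs}

For a channel $W$ with inputs $\pm1$, let $\MI(W)$ be its mutual information under a uniform input. We start with the standard random wiretap code \cite{Wyn75,Hay06}, in a form that is uniform over channels.

\begin{lemma}[One-bit wiretap code]\label{lem:wiretap}
There is an absolute constant $C_0\ge1$ with the following property. Let $1\le\ell\le k$, and suppose $\MI(W)-\MI(W')\ge C_0\sqrt{\ell/k}$. Then some $k$-gadget $\nu_\pm$ has output laws at total variation distance at least $1-e^{-\ell}$ through $W^{\otimes k}$, and at most $e^{-\ell}$ through $W'^{\otimes k}$.
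\end{lemma}

\begin{proof}
Let $\bar W$ be the output law under a uniform input, and put
\[
\iota(w;y):=\sum_{i=1}^k\log\frac{dW(\cdot\mid w_i)}{d\bar W}(y_i).
\]
Define $\bar W'$ and $\iota'$ likewise. When $w$ is uniform and $y$ is its output, the summands are i.i.d.\ with mean $\MI(W)$. Each summand $Y$ satisfies $Y\le\log2$ and $\E e^{-Y}\le1$, so it is sub-exponential with an absolute constant. By Bernstein's inequality, there is $r=C\sqrt{k\ell}\ge6\ell$ such that
\[
\Pr\big(|\iota-k\MI(W)|>r\big)\le e^{-\ell}/10,
\]
and the same holds for $\iota'$. If $C_0$ is large, there is an integer $M$ with
\[
k\MI(W')+2r\le\log M\le k\MI(W)-2r .
\]
In particular $M\le2^k$. Let $\nu_+$ and $\nu_-$ be uniform on two independent lists of $M$ independent uniform words. All bounds below are averaged over the lists.

For $W$, declare $+$ if some word $w$ of the first list has $\iota(w;y)\ge k\MI(W)-r$. Under $\nu_+$, this test errs with probability at most $e^{-\ell}/10$. Under $\nu_-$, the output is independent of the first list, so each of its words has $\E e^{\iota}=1$. By Markov's inequality and a union bound, the test errs with probability at most $e^{-r}$.

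For $W'$, the output density of either list with respect to $\bar W'^{\otimes k}$ is $M^{-1}\sum_we^{\iota'(w;y)}$. Split each term according to whether $\iota'\le k\MI(W')+r$, and center both parts. The first part has expected $L^1$ norm at most $(e^{k\MI(W')+r}/M)^{1/2}\le e^{-r/2}$, by a variance bound. The second has expected $L^1$ norm at most $2e^{-\ell}/10$. So the expected total variation between the two output laws is at most $e^{-r/2}+2e^{-\ell}/10$.

The three bounds sum to less than $e^{-\ell}$, so some pair of lists satisfies both requirements.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
For a pair $\mu$, let $W_t^\mu$ be the channel $\pm\mapsto\mu_\pm*\cN(0,t\id)$, and write $\MI_\mu(t)=\MI(W_t^\mu)$. For the trivial pair $\mu_\pm=\delta_{\pm1}$, the number $c_0:=\MI_\mu(1/2)-\MI_\mu(1)$ lies in $(0,\log2)$.

\emph{Sharpening step.} Suppose a pair $\mu$ satisfies $\MI_\mu(a)-\MI_\mu(b)\ge c_0$, and suppose
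\[
S:=\big\lfloor(c_0/C_0)\sqrt{k/\ell}\big\rfloor\ge1 .
\]
Split $[a,b]$ into $S$ intervals of equal logarithmic length. Across one of them, say $[a',b']$, the function $\MI_\mu$ drops by at least $c_0/S\ge C_0\sqrt{\ell/k}$. Apply Lemma~\ref{lem:wiretap} to $W_{a'}^\mu$ and $W_{b'}^\mu$ to get a $k$-gadget $\nu$. The channel $W_t^{\nu\circ\mu}$ is $\nu$ followed by $k$ independent copies of $W_t^\mu$. Hence $\nu\circ\mu$ is a threshold pair on $[a',b']$ with error $e^{-\ell}$. The dimension is multiplied by $k$, and the width is divided by $S$.

One step from the trivial pair on $[1/2,1]$ proves the first claim.

\emph{Iteration.} A threshold pair of error $\zeta$ has $\MI_\mu(b)\le\zeta\log2$. By Fano's inequality it also has $\MI_\mu(a)\ge\log2-h_2(\zeta/2)$, where $h_2$ is the binary entropy. Fix an absolute constant $\ell_0$ such that $e^{-\ell_0}\le1/24$ and such that error $e^{-\ell_0}$ forces $\MI_\mu(a)-\MI_\mu(b)\ge c_0$. With $\ell=\ell_0$, the sharpening step can be repeated indefinitely. Choose $k=k_0(\kappa)\ge6$ so large that $S\ge k^{1/2-\kappa/4}$. After $j\ge1$ steps we have dimension $k^j$, width at most $(k^j)^{-1/2+\kappa/4}$, and error at most $1/24$.

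\emph{Error reduction.} Consider the $6$-gadget that encodes a sign $B$ as $(B_1,B_1,B_1,B_2,B_2,B_2)$, with $B_1$ uniform and $B_2=BB_1$. Compose it with a threshold pair of error $\zeta$.

At level $a$, decode the six signs, take the two majorities, and multiply them. For either value of $B$, this errs with probability at most $6\zeta^2$. So the total variation is at least $1-12\zeta^2$.

At level $b$, let $P_\pm$ be the output laws of one triple. Then $\TV(P_+,P_-)\le3\zeta$. The two output laws of the whole gadget differ by $\frac12(P_+-P_-)^{\otimes2}$, so their total variation is at most $9\zeta^2$.

Thus the error drops from $\zeta$ to $12\zeta^2$ on the same interval. After $O(\log\log d)$ rounds it is at most $d^{-A}$, and the dimension has grown by a factor $\mathrm{polylog}(d)$. Take the largest $j$ for which the final dimension is at most $d/2$. Then $k^j\ge d/\mathrm{polylog}(d)$, which proves the second claim.
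\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
\emph{The targets.} Index the tags as $c_{j,i}$, with $0\le j<n$ and $1\le i\le H$. Put $\tau_j=e^{-2\omega j}$, and call $[a\tau_j,a\tau_je^{2\omega})$ the $j$-th window. The windows are disjoint, and $a\tau_j\ge t_0$ for all $j$.

Under the reference law $\pi_0$, draw $(J,I,B)$ uniformly, where $B$ is a sign. Then draw $w\sim\mu_B$ and set
\[
x_0=\big(c_{J,I},\,\sqrt{\tau_J}\,w\big)\in[-1,1]^d .
\]
Let $\theta=16\epsilon\le1/2$. For $\sigma\in\{\pm1\}^{n\times H}$, obtain $\pi_\sigma$ by reweighting $(J,I,B)$ by $1+\theta\sigma_{J,I}B$. Write $\E_0$ for expectation under the reference law, and define
\[
h_j:=\mathbf 1\{J=j\}\,\sigma_{j,I}B,\qquad u_{j,t}(y):=\E_0[h_j\mid x_t=y].
\]
Then $p_t^\sigma=p_t^0\,(1+\theta\sum_ju_{j,t})$, and $\sum_j|u_{j,t}|\le1$.

\emph{The classes.} For $t$ in window $j$, put $f_t^\sigma:=s_t^0+\nabla\log(1+\theta u_{j,t})$. This is the score of the law reweighted by $1+\theta h_j$ alone. For $t$ in no window, put $f_t^\sigma:=s_t^0$. Let $\cH_t=\{f_t^\sigma\}_\sigma$. Since $f_t^\sigma$ depends on at most one row of $\sigma$, we have $|\cH_t|\le2^H$.

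\emph{Approximation.} If $t\le a\tau_j$, we can decode the tag and, when $J=j$, also decode $B$. This estimates $h_j$ with error probability at most $2\zeta$. If $t\ge b\tau_j$, conditioning further on $(J,I)$ shows that $\E_0|u_{j,t}|\le\zeta$. Hence
\begin{equation}\label{eq:dich}
\E_0(h_j-u_{j,t})^2\le8\zeta\quad(t\le a\tau_j),\qquad\qquad \E_0u_{j,t}^2\le\zeta\quad(t\ge b\tau_j).
\end{equation}
Let $0\le t'<t$ and $z'=(x_t-x_{t'})/\sqrt{t-t'}$. Put $v=h_j$ if $t'=0$, and $v=u_{j,t'}(x_{t'})$ otherwise. By the Markov property, $u_{j,t}=\E_0[v\mid x_t]$. Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:cov}
\nabla u_{j,t}=-\,\E_0[(v-u_{j,t})z'\mid x_t]\big/\sqrt{t-t'} .
\end{equation}
As $|v-u_{j,t}|\le2$ and $\E\norm{z'}^4\le3d^2$, Jensen's inequality and Cauchy--Schwarz yield
\[
(t-t')\,\E_0\norm{\nabla u_{j,t}}^2\lesssim d\sqrt{\E_0(v-u_{j,t})^2}.
\]
If $t$ is below window $j$, take $t'=0$. If $t$ is above it, take $t'=te^{-\omega}\ge b\tau_j$, and use $\E_0(v-u_{j,t})^2\le\E_0v^2$. In both cases \eqref{eq:dich} gives
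\begin{equation}\label{eq:flat}
t\,\E_0\norm{\nabla u_{j,t}}^2\lesssim d\sqrt\zeta/\omega\qquad\text{for $t$ outside window $j$.}
\end{equation}
Now let $t$ be in window $j$, and let $l\ne j$. By \eqref{eq:cov} with $t'=0$,
\[
t\norm{\nabla u_{j,t}}^2\le\E_0[h_j^2\mid x_t]\;\E_0[\norm z^2\mid x_t].
\]
Since $h_lh_j=0$, \eqref{eq:dich} gives $\E_0[u_{l,t}^2h_j^2]\le\min\{\E_0u_{l,t}^2,\,\E_0(u_{l,t}-h_l)^2\}\le8\zeta$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cross}
t\,\E_0\big[u_{l,t}^2\norm{\nabla u_{j,t}}^2\big]\lesssim d\sqrt\zeta .
\end{equation}
Finally,
\[
\norm{s_t^\sigma-f_t^\sigma}
=\Big\|\frac{\theta\sum_l\nabla u_{l,t}}{1+\theta\sum_lu_{l,t}}-\frac{\theta\nabla u_{j,t}}{1+\theta u_{j,t}}\Big\|
\le\sum_{l\ne j}\big(\norm{\nabla u_{l,t}}+|u_{l,t}|\,\norm{\nabla u_{j,t}}\big).
\]
For $t$ in no window, the corresponding bound is $\sum_l\norm{\nabla u_{l,t}}$. Since $p_t^\sigma\le\frac32p_t^0$, \eqref{eq:flat} and \eqref{eq:cross} give Assumption~\ref{ass} with $\eta^2=Cn^2d\sqrt\zeta/\omega$.

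\emph{Hardness.} We use Assouad's argument. Let $\Delta(\sigma,\sigma')$ be the fraction of entries in which $\sigma$ and $\sigma'$ differ. The corresponding laws of $(J,I,B)$ are at total variation distance $\theta\Delta(\sigma,\sigma')$. At level $t_0$, every value of $(J,I,B)$ is decoded with error probability at most $2\zeta$. So
\[
\TV(p_{t_0}^\sigma,p_{t_0}^{\sigma'})\ge\theta\Delta(\sigma,\sigma')-4\zeta .
\]
Given the output $\hat p$, let $\hat\sigma$ minimize $\TV(\hat p,p_{t_0}^{\hat\sigma})$. Then $\TV(\hat p,p_{t_0}^\sigma)\ge\frac\theta2\Delta(\hat\sigma,\sigma)-2\zeta$.

If $\sigma$ and $\sigma'$ differ in one entry, data processing gives
\[
\KL(\pi_\sigma\|\pi_{\sigma'})\le\frac{\theta}{nH}\log\frac{1+\theta}{1-\theta}\le\frac{3\theta^2}{nH}.
\]
For $m\le nH/(6\theta^2)=nH/(1536\epsilon^2)$, Pinsker's inequality shows that the two laws of the training data are within $1/2$ in total variation. So for uniform $\sigma$, each entry of $\hat\sigma$ is wrong with probability at least $1/4$. The average error is at least $\theta/8-2\zeta>\epsilon$.
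\end{proof}

\begin{remark}\label{rem:slices}
Fix $\sigma$. For $\varsigma\in\{\pm1\}^H$, let $\sigma\varsigma$ be the matrix with entries $\sigma_{j,i}\varsigma_i$. The shared class $\{f^{\sigma\varsigma}\}_\varsigma$ has at most $2^H$ members, contains $f^\sigma$, and has time slices $\cH_t$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, lower bound]
Apply the first part of Lemma~\ref{lem:pairs} with $k=\lfloor d/2\rfloor$ and $\zeta=\eta^{12}$. For small $c$, it gives width $\omega=C\sqrt{\log(1/\eta)/d}\in[1/d,1]$, so $n\le d\Lambda$. Since $d\Lambda^2\eta\le c$,
\[
Cn^2d\sqrt\zeta/\omega\le Cd^4\Lambda^2\eta^6\le\eta^2 .
\]
Also $\zeta<\epsilon/2$ and $nH\le e^{2cd}$.

Let $d'=d-k$. By the Gilbert--Varshamov bound, $\{\pm1\}^{d'}$ contains at least $e^{d'/8}$ words with pairwise Hamming distances at least $d'/4$. Use $nH$ of them as tags. Under noise $\cN(0,\id)$, nearest neighbour decoding errs with probability at most $nHe^{-d'/8}\le\zeta$. Lemma~\ref{lem:reduction} now gives $m^\star\gtrsim H\log(1/t_0)/(\omega\epsilon^2)$.
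\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Constants in this proof may depend on $\kappa$ and $A$. Use the second part of Lemma~\ref{lem:pairs}, with $\omega=d^{-1/2+\kappa/2}$. For large $d$ we have $1/(4\omega)\le n\le\sqrt d$. Take $\zeta$ to be an inverse power of $d$, so small that $\zeta<\epsilon/2$ and that Lemma~\ref{lem:reduction} gives accuracy $\eta/2$. Put $H=\lfloor Pd^{-\kappa/4}\rfloor$.

The tag $c_{j,i}=(c_j,c_i',0)$ consists of the binary digits of $j$ and of $i$, written as signs and each repeated $\lfloor\sqrt d\rfloor$ times, followed by zeros. Its decoding error is $O(\log d)\,e^{-\lfloor\sqrt d\rfloor/2}\le\zeta$. By Lemma~\ref{lem:reduction}, every learner needs
\[
m>nH/(1536\epsilon^2)\ge Pd^{1/2-\kappa}/\epsilon^2
\]
samples on the family $\{\pi_\sigma\}$. It remains to approximate each $f_t^\sigma$ to accuracy $\eta/2$ by a network in the class.

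\emph{A small circuit.} The function $f_t^\sigma$ is the score of a law $\tilde\pi$ in which all rows of $\sigma$, except at most one, are replaced by zero. Write $\tilde\sigma$ for this matrix. The denoiser is $\nabla\Gamma(y/t)$, where
\[
\Gamma(\vartheta):=\log\E_{\tilde\pi}\exp\big(\langle\vartheta,x_0\rangle-\norm{x_0}^2/(2t)\big).
\]
Let $\vartheta^1,\vartheta^2,\vartheta^3$ be the coordinates of $\vartheta$ that correspond to $c_j$, $c_i'$ and $w$. Since $\norm{x_0}$ depends only on $J$, there are constants $\gamma_j$ of size $d^{O(1)}$ such that
\[
\Gamma(\vartheta)=\log\sum_{j,B}\exp\Big(\gamma_j+\langle\vartheta^1,c_j\rangle+G_{j,B}(\vartheta^2)+\Psi^\mu_B(\sqrt{\tau_j}\,\vartheta^3)\Big).
\]
Here $G_{j,B}(\vartheta^2)=\log\sum_i(1+\theta\tilde\sigma_{j,i}B)e^{\langle\vartheta^2,c_i'\rangle}$, and $\Psi^\mu_B$ is the log-Laplace transform of $\mu_B$.

Count gates of fan-in two that compute an affine function or $\log(e^u+e^v)$. There are at most three distinct functions $G_{j,B}$. Once the coordinates of each repeated digit have been summed, each of them costs $O(H\log H)$ gates. For a composition,
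\[
\Psi_B^{\nu\circ\mu}(\vartheta_1,\dots,\vartheta_k)=\log\sum_w\nu_B(w)\exp\sum_{l=1}^k\Psi_{w_l}^\mu(\vartheta_l).
\]
So the two values at each node of the tree cost $O(1)$ gates, given the values at its children. The tree has at most $d$ nodes and depth $O(\log d)$. Altogether, $\Gamma$ has a circuit of size $O(nd+H\log H)$ and depth $O(\log d)$.

Backpropagation computes $\nabla\Gamma$ with the same orders of size and depth, where a sum of several terms counts as one layer. It uses only affine maps, products, the softplus function and the sigmoid. For inputs of size $d^{O(1)}$, all intermediate values have size $d^{O(1)}$.

\emph{Conversion to a network.} A product of numbers in $[-M,M]$ can be approximated within $\delta$ by a ReLU network of size and depth $O(\log(M/\delta))$ \cite[Proposition 3]{Yar17}. Softplus and sigmoid are within $\delta$ of an affine function on each side of $[-\log(1/\delta),\log(1/\delta)]$. They are analytic in a strip around the real axis, so on this interval they are within $\delta$ of polynomials of degree $O(\log^2(1/\delta))$. Hence they also have ReLU approximations of polylogarithmic size.

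Each operation is $d^{O(1)}$-Lipschitz on the relevant range, and the depth is $O(\log d)$. So accuracy $\delta=\exp(-C\log^2d)$ per operation gives any prescribed inverse polynomial accuracy at the output. Carrying values across layers costs a polylogarithmic factor. The resulting network has polylogarithmic depth and weights of size at most $\exp(\mathrm{polylog}\,d)$, so rounding them to $\mathrm{polylog}(d)$ bits preserves this accuracy.

Finally, clip the input coordinates at a large power of $d$, and clip the output to the cube. Under $p_t^\sigma$ with $t\le T$, the input is clipped with superpolynomially small probability. This gives accuracy $\eta/2$ with $(nd+H)\,\mathrm{polylog}(d)\le P$ nonzero weights.
\end{proof}

\section{Convergence of Empirical Risk Minimization}\label{app:erm}

We use the standard bound $\E e^{\lambda(\norm z^2-d)}\le e^{2d\lambda^2}$ for $|\lambda|\le1/4$.

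\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Rescale so that $t=1$. Let $h=d\nu/d\pi$, $y=x_0+z$ and $u(y)=\E[h(x_0)\mid y]$, with all expectations under $\pi$. Abbreviate $\KL=\KL(\nu\|\pi)$. Then $\FI_1(\nu)=\E[\norm{\nabla u}^2/u]$, and $0\le\E[u\log u]\le\KL$. Define
\[
\Phi:=h\log(h/u)-h+u\ge0,\qquad X:=\norm z^2-d .
\]
Note that $\E\Phi=\KL-\E[u\log u]\le\KL$. The function $u$ is bounded away from zero and has bounded derivatives. Integrating by parts twice in $z$, and then conditioning on $y$,
\[
\E[\Phi X]=\E[\Delta_y\Phi]=\E\Big[\Big(1-\frac hu\Big)\Delta u+\frac{h\norm{\nabla u}^2}{u^2}\Big]=\FI_1(\nu).
\]
Put $\lambda=\frac14\min\{1,\sqrt{\ell/d}\}$, $r=3\ell/\lambda=\rho_0/3$ and $V=(X-r)_+/r$. Since $X\le r(1+V)$,
\[
\FI_1(\nu)\le r\,\KL+r\,\E[\Phi V].
\]
Moreover $\gamma:=\E[e^V-1]\le\E e^{\lambda(X-r)}\le(em)^{-2}$, so $\E V\le\gamma$ and $\E V^2\le2\gamma$. We use
\[
\Phi\le(h\log h-h+1)+h\log_+(1/u)+u
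\]
and bound the three resulting terms.
\begin{itemize}
\item Since $h$ and $V$ are independent, $\E[(h\log h-h+1)V]\le\gamma\KL$.
\item By Cauchy--Schwarz, $\E[h\log_+(1/u)V]\le(\E[u\log_+^2(1/u)]\,\E[hV^2])^{1/2}\le\sqrt{2\gamma}$.
\item By Young's inequality, $uV\le(u\log u-u+1)+(e^V-1)$. So $\E[uV]\le\KL+\gamma$.
\end{itemize}
Adding these gives $\FI_1(\nu)\le3r\,\KL+r/m$.
\end{proof}

\begin{remark}\label{rem:lip}
If $\nabla s_t\preceq(L/t)\id$ everywhere, then $\rho_0$ can be replaced by $2(1+L)$. Indeed, every posterior of $x_0$ given $x_t$ then has covariance at most $(1+L)t\,\id$. Exponential tilts of posteriors by linear functions are again posteriors, so each posterior is subGaussian with variance proxy $(1+L)t$. Therefore
\[
\norm{D_t^\nu(y)-D_t(y)}^2\le2(1+L)t\,\KL\big(\nu(\cdot\mid y)\,\|\,\pi(\cdot\mid y)\big),
\]
and the claim follows from the chain rule for $\KL$.
\end{remark}

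\begin{proof}[Proof of Lemma~\ref{lem:erm}]
We follow the exponential moment method of \cite{Zha06}. Write $g=f-s$. The loss of $f$ minus the loss of $s$ at a sample $x$ is
\[
\xi_f(x)=Q_f(x)+2\int\E_z\big\langle g_t,\,s_t+z/\sqrt t\big\rangle\,dw,
\]
where $g_t$ and $s_t$ are evaluated at $x+\sqrt tz$. Both $\xi_f$ and $Q_f$ are bounded on the cube. For a tilt $\nu$, Tweedie's formula gives
\[
\E_\nu\big[\tfrac12Q_f-\xi_f\big]=\int\E_\nu\big[-\tfrac12\norm{g_t}^2+2\langle g_t,s_t^\nu-s_t\rangle\big]dw\le2\int\FI_t(\nu)\,dw .
\]
Let $\psi_f=(\frac12Q_f-\xi_f)/(2\rho)$, and choose $d\nu\propto e^{\psi_f}d\pi$. Then
\[
\log\E_\pi e^{\psi_f}=\E_\nu\psi_f-\KL(\nu\|\pi)\le1/m .
\]
Hence $\E\max_f\sum_i\psi_f(x^{(i)})\le H+1\le2H$. Write $\hat\E$ for the average over the training data. Since $\hat f$ minimizes $\hat\E\xi_f$, we have $\E\,\hat\E\xi_{\hat f}\le\min_f\E\xi_f=\min_f\E Q_f$. Therefore
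\begin{equation}\label{eq:emp}
\E\,\hat\E Q_{\hat f}\le2\min_f\E Q_f+8\rho H/m .
\end{equation}
Next let $Y_f=\min\{1,\beta Q_f\}$. Since $Y_f\in[0,1]$, we have $\E_\pi e^{-Y_f}\le e^{-\E_\pi Y_f/2}$. The same maximal inequality gives
\[
\E\max_f\big(\tfrac12\E_\pi Y_f-\hat\E Y_f\big)\le H/m .
\]
Apply this at $\hat f$, and use $Y_f\le\beta Q_f$ and \eqref{eq:emp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Write the block as $\{t_*/(1+v):|v|\le\delta\}$, where $\delta=\tanh(\Lambda/2K)\le1/(4R)$. For a pair $(x_0,y)$, let $X=\norm{y-x_0}^2/t_*-d$. Let $\E_*[\cdot\mid y]$ denote the posterior at level $t_*$. By Bayes' rule,
\begin{equation}\label{eq:tilt}
D_{t_*/(1+v)}(y)=\frac{\E_*[x_0e^{-vX/2}\mid y]}{\E_*[e^{-vX/2}\mid y]} .
\end{equation}

\emph{Analyticity.} Call $y$ good if $\E_*[e^{|X|/R}\mathbf 1\{|X|>R\}\mid y]\le1/4$. At level $t_*$ we have $X=\norm z^2-d$. So for large $C_1$, Markov's inequality shows that $x_{t_*}$ is good with probability at least $1-e^{-q}$.

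Let $y$ be good, and let $v$ be complex with $|v|\le1/R$. On $\{|X|\le R\}$, the number $e^{-vX/2}$ has real part at least $1/2$ and modulus at most $\sqrt e$. So the denominator of \eqref{eq:tilt} has modulus at least $\frac12\cdot\frac34-\frac14=\frac18$, and the numerator has norm at most $2\sqrt d$. Thus \eqref{eq:tilt} is analytic and bounded by $16\sqrt d$ on this disc. By Cauchy's estimates, its Taylor polynomial of degree $q-1$ has error at most $22\sqrt d\,4^{-q}$ for $|v|\le\delta$.

\emph{Interpolation.} For the Chebyshev nodes $\cos\alpha_k$, with $\alpha_k=(2k-1)\pi/(2q)$, the Lagrange polynomials are
\[
L_k(\cos\alpha)=\frac1q\Big(1+2\sum_{j=1}^{q-1}\cos j\alpha\,\cos j\alpha_k\Big).
\]
By discrete orthogonality, $\sum_kL_k^2\le2$ on $[-1,1]$. Interpolation reproduces the Taylor polynomial, and projection onto the cube cannot increase the error. So for good $y$, the learned denoiser satisfies
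\begin{equation}\label{eq:interp}
\norm{\hat\phi_t(y)-D_t(y)}^2\le4\sum_{k=1}^q\norm{\hat\phi_{t_k}(y)-D_{t_k}(y)}^2+Cde^{-2q}.
\end{equation}

\emph{Change of level.} Given $x_0$, the log of the ratio between the densities of $y$ at levels $t_*/(1+v)$ and $t_*$ is
\[
\tfrac d2\big(\log(1+v)-v\big)-vX/2 .
\]
On $\{|X|\le R\}$ its modulus is at most $1/32+1/8$. So on this set, the conditional densities at any two levels of the block differ by a factor of at most $2$.

At level $t=t_*/(1+v)$ we have $X=(\norm z^2-d-vd)/(1+v)$. So $|X|>R$ forces $|\norm z^2-d|>R/2$, which has probability at most $e^{-q}$. Hence the event $G=\{|X|\le R,\ x_t\text{ good}\}$ has probability at least $1-3e^{-q}$.

On $G$, apply \eqref{eq:interp} and change the level of the $k$-th term to $t_k$. Off $G$, bound the squared error by $4d$. Since $Q_t(x)=t^{-1}\E[\norm{\hat\phi_t-D_t}^2\mid x_0=x]$ and $t_k\le2t$, the lemma holds with
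\[
r_t(x)=\frac{Cd}{t_0}\big(e^{-2q}+\Pr(G^c\mid x_0=x)\big).
\]
The choice of $q$ gives $\E r_t(x_0)\lesssim1/m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
By convexity and Pinsker's inequality, $\TV(p_T,\cN(0,T\id))\le\sqrt{d/(4T)}=\epsilon/24$. So it suffices to compare processes started from $p_T$.

Let $\mathbb P$ be the path law with drift $s$, which is the time reversal of the noising process. Let $\mathbb P^f$ be the path law with drift $f$. It is well defined by Girsanov's theorem, because $f-s$ is bounded. Let $Z$ be the integral of $\norm{f-s}^2$ along the path, and put $\alpha=\E_{\mathbb P}\min\{1,Z\}$. By Jensen's inequality conditionally on $x_0$, we have $\alpha\le\E\min\{1,\mathcal E_f(x_0)\}$.

Let $\mathbb P'$ use the drift $f$ until the running integral reaches $1$, and the drift $s$ afterwards. Girsanov's theorem gives $\KL(\mathbb P\|\mathbb P')=\alpha/2$, so $\TV(\mathbb P,\mathbb P')\le\sqrt\alpha/2$. The laws $\mathbb P'$ and $\mathbb P^f$ agree on $\{Z<1\}$, so
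\[
\TV(\mathbb P',\mathbb P^f)\le\mathbb P'(Z\ge1)\le\alpha+\sqrt\alpha/2 .
\]
Therefore $\TV(\mathbb P,\mathbb P^f)\le2\sqrt\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dsm}]
We have $\mathcal E_{\hat f}=\int Q_t\,dt/t$, and each block has length $\Lambda/K$ in $\log t$. With $\beta=16\Lambda/K$, Lemma~\ref{lem:interp} gives
\[
\min\{1,\mathcal E_{\hat f}\}\le\sum_{\text{nodes }t}\min\{1,\beta Q_t\}+\int_{t_0}^Tr_t\,\frac{dt}t .
\]
At each of the $Kq$ nodes, apply Lemma~\ref{lem:erm} with $w$ a point mass of weight $t$ at $t$. By Lemma~\ref{lem:fisher} we may take $\rho=\rho_0\lesssim R$, so $\beta\rho\lesssim1$. Hence
\[
\E\min\{1,\mathcal E_{\hat f}(x_0)\}\lesssim Kq\Big(\beta\eta^2+\frac Hm\Big)+\frac\Lambda m\lesssim q\Lambda\eta^2+\frac{\Lambda qRH}{m}.
\]
Lemma~\ref{lem:sampling} and Jensen's inequality complete the proof.
\end{proof}

\begin{remark}\label{rem:ddpm}
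The DDPM sampler freezes the denoiser between grid points. The proof of Lemma~\ref{lem:sampling} applies unchanged to this adapted drift. Take a grid that refines the blocks and has spacing at most $\gamma$ in $1/t$. Lemma~\ref{lem:interp} holds at every grid point, so the estimation error is bounded as above. The process $D_t(x_t)$ is a martingale in $1/t$ with total variance at most $d$, so freezing it adds at most $2\gamma d$ to $\alpha$. Taking $\gamma=c\epsilon^2/d$ leaves the sample complexity unchanged.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:shared}]
The relative de Bruijn identity \cite{Ver10} states that $\frac{d}{dt}\KL(\nu*\cN(0,t\id)\,\|\,p_t)=-\frac12\FI_t(\nu)$. Hence $\int_{t_0}^T\FI_t(\nu)\,dt\le2\KL(\nu\|\pi)$. Apply Lemma~\ref{lem:erm} with Lebesgue measure, $\rho=2$ and $\beta=1$. Here $Q_f=\mathcal E_f$ and $\min_f\E Q_f\le\Lambda\eta^2$. Lemma~\ref{lem:sampling} and Jensen's inequality give the result.
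\end{proof}

\end{document}
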